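\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{defn}{\bf Definition}
\newtheorem{theo}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{prop}{\bf Proposition}
\newtheorem{rem}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pw}[2]{\left\lfloor #1\right\rceil^{#2}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}

\title{Stabilization of perturbed integrator chains of any order using nested controllers with closed-form gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nested homogeneous controllers are known to stabilize a perturbed chain of $r$ integrators when their gains $l_i$ are large enough. In this paper, ``large enough'' is replaced by one explicit inequality between consecutive gains. For degrees in $[-1/r,0]$ and inner exponents at least one, it reads $l_{i+1}\ge 64\,l_i^{p_i/p_{i+1}}$, where the $p_i$ are the homogeneity weights. With other explicit constants, still independent of $r$, the criterion covers positive and state-dependent degrees, smaller exponents, and time-varying sector nonlinearities at every level of the controller. It yields closed-form bounded controllers and fixed-time controllers, which are continuous outside the origin and have the least possible amplitude there. Conversely, for degrees in $[-1/r,0]$, an inequality of the same form is necessary if every partial chain is to tolerate large gain variations.
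\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Regulating an uncertain output of relative degree $r$ amounts to stabilizing a chain of $r$ integrators whose input is perturbed. This is the basic problem of Higher Order Sliding Mode (HOSM) control, and homogeneity is the usual way of solving it in finite time. Controllers of arbitrary order were obtained by a geometric argument in \cite{Levant2001}, by a recursive Lyapunov construction in \cite{Hong}, and by perturbation of a linear feedback in \cite{BB}. In \cite{LHC}, Laghrouche, Harmouche and Chitour introduced a variant of Hong's controller and proved that some choice of gains makes it stabilizing for all degrees in $[-1/r,0]$. By switching between two degrees, they derived a bounded controller with the least amplitude at the origin, and a fixed-time controller. Their gains come from a compactness argument, as does the constant in their settling-time bound.

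These designs have since been extended in several directions. Simple relay and quasi-continuous HOSM laws were given in \cite{DLL}, for sufficiently large coefficients. In \cite{CZM17}, large families of controllers were derived from Lyapunov functions. There, each gain has to exceed the maximum of a homogeneous function that involves the preceding gains, and this maximum is evaluated numerically. Different degrees at zero and at infinity are combined in \cite{APA,CZM21}. In \cite{CUB}, the degree of Hong's controller is a continuous function of the state, with values in a suitable interval around zero. Other approaches give up the closed form of the feedback, which is then defined by an implicit Lyapunov function \cite{PEP} or by a value function \cite{WCM}. For several algorithms of low order, boxes of gains have recently been certified by computer \cite{ZMH}; that paper also discusses the closed-form conditions known for the different problem of exact differentiation. For nested nonlinear controllers, we know of no earlier gain condition with an explicit constant independent of the order.

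In this paper, we prove such a condition. It is a nonlinear counterpart of the test of Lipatov and Sokolov for Hurwitz polynomials \cite{LS}. As in \cite{Levant2001}, the proof passes from one coordinate to the next. However, it follows the trajectory backward in time and never differentiates a virtual control. For this reason, the constants do not deteriorate along the chain, and a whole sector of controllers is handled at once.

Section II states the problem and the contribution. The criterion is proved in Section III, first for the pure chain and then for the perturbed chain. Section IV treats variable degrees, Section V gives converse results, and Section VI concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation, motivation and contribution}

\subsection{Problem Formulation}
For $r\ge2$, consider
\begin{equation}\label{sys}
\dot z_i=z_{i+1},\quad i=1,\dots,r-1,\qquad \dot z_r=\varphi(t)+\gamma(t)u,
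\end{equation}
where $\varphi$ and $\gamma$ are unknown measurable functions with $|\varphi|\le\bar\varphi$ and $0<\gamma_m\le\gamma\le\gamma_M$. The \emph{pure chain} is the case $\varphi=0$, $\gamma=1$. Feedback laws are Borel and locally bounded, and solutions are those of Filippov \cite{Filippov}. A feedback \emph{stabilizes} \eqref{sys} if the origin is globally asymptotically stable, uniformly over all solutions and perturbations. The value of $\gamma_M$ enters none of our estimates.

We write $\pw{a}{\theta}=|a|^\theta\sign a$ with $\sign0=0$, $a^-=\max(-a,0)$ and $\sat a=a/\max(1,|a|)$. Given a degree $\kappa\ge-1/r$, set $p_i=1+(i-1)\kappa$ for $1\le i\le r+1$. Given gains $l_i>0$ and inner exponents $\beta_i>0$, the nested homogeneous controller is $u=v_r$, where
\begin{equation}\label{hom}
v_0=0,\qquad v_i=-l_i\pw{\pw{z_i}{\beta_i}-\pw{v_{i-1}}{\beta_i}}{p_{i+1}/(p_i\beta_i)},\quad i=1,\dots,r.
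\end{equation}
Hong's controller has $\beta_i=(2+\kappa)/p_i-1$. The controller of \cite[Theorem 3]{LHC} has $\kappa\le0$ and $\beta_i=c/p_i\ge1$. The problem is to write down stabilizing gains for every $r$.

\subsection{Motivation behind the ratio condition}
The $i$th level of \eqref{hom} imitates the scalar equation $\dot z_i=-g_i(z_i)$, where $g_i(s)=l_i\pw{s}{p_{i+1}/p_i}$. At amplitude $s>0$, this equation has rate $g_i(s)/s$ and asks the next coordinate for the amplitude $g_i(s)$. Since $p_i+p_{i+2}=2p_{i+1}$, the quotient of the two successive rates does not depend on $s$:
\begin{equation}\label{qi}
\frac{s\,g_{i+1}(g_i(s))}{g_i(s)^2}=\frac{l_{i+1}}{l_i^{p_i/p_{i+1}}}=:q_i,\qquad i=1,\dots,r-1.
\end{equation}
For a fixed index $j$ and $\lambda>0$, the change of units
\begin{equation}\label{units}
\tilde t=\lambda t,\qquad \tilde z_i=\lambda^{j-i}z_i,\qquad \tilde g_i(s)=\lambda^{j-i-1}g_i(\lambda^{i-j}s)
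\end{equation}
divides $l_j$ by $\lambda$ and preserves all the $q_i$. Hence the gains influence the stability of the pure chain only through the $q_i$. For the linear controller ($\kappa=0$, $\beta_i=1$), it suffices that $q_i\ge1.47$ for all $i$, whatever the order \cite{LS}. We ask whether a threshold independent of the order survives in the nonlinear case.

\subsection{Contribution}
The answer is positive, and $64$ is such a threshold for the controller of \cite[Theorem 3]{LHC}, for all of its values of $r$, $\kappa$ and $c$. Theorem \ref{th:hom} proves this, gives an explicit decay rate, and removes the restrictions $\kappa\le0$ and $\beta_i\ge1$ at the price of an explicit factor. It is a special case of Theorem \ref{th:main}, which requires neither homogeneity nor continuity of the controller. As a consequence, the degree may vary arbitrarily with the scale of the state inside a given interval $[-1/r,\bar\kappa]$, with no change of coefficients (Theorem \ref{th:var}).

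The number $64$ is not claimed to be optimal. At low orders, numerical tuning gives much smaller gains. Section V shows in what sense the form of the condition cannot be avoided.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controller design}

\subsection{Useful definitions and lemmas}
We first isolate what is needed of the operation that combines $z_i$ and $-v_{i-1}$ in \eqref{hom}.

\begin{defn}
Let $\mu\ge1$ and $L(a,b)=\mu^{-1}\max(a,b)-a^--b^-$. The \emph{sector} $\Sigma_\mu(a,b)$ is the set of $\sigma\in\R$ such that both triples $(\sigma,a,b)$ and $(-\sigma,-a,-b)$ satisfy
\begin{align}
&\sigma\ge-\mu(a^-+b^-),\label{S1}\\
&\sigma\ge L(a,b)\quad\text{whenever } L(a,b)>0.\label{S2}
\end{align}
\end{defn}
Both lower bounds are nondecreasing in $a$ and in $b$. The graph of $\Sigma_\mu$ is closed, and $|\sigma|\le\mu(|a|+|b|)$ on it. One checks directly that $\Sigma_\mu(a,b)$ contains $m(a+b)$ for every $m\in[1/\mu,\mu]$, and also whichever of $a,b$ has the larger modulus.

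\begin{lem}\label{lem:sum}
Let $0<\beta\le1$ and $\mu=2^{1/\beta-1}$. Let $f$ be an odd increasing homeomorphism of $\R$ such that $f(s)/s^\beta$ is nondecreasing for $s>0$. Then $\sigma=f^{-1}(f(a)+f(b))$ belongs to $\Sigma_\mu(a,b)$.
\end{lem}
\begin{proof}
For $x,y\ge0$ not both zero, set $h=(x^\beta+y^\beta)^{1/\beta}$. By concavity $h\le\mu(x+y)$, so that
\[
f(x)+f(y)\le f(h)\,\frac{x^\beta+y^\beta}{h^\beta}\le f(\mu(x+y)).
\]
Taking $x=a^-$ and $y=b^-$ gives \eqref{S1}. If $a\ge b$ and $L(a,b)>0$, then $a>b^-$ and $\sigma>0$. Thus $f(a)\le f(\sigma)+f(b^-)\le f(\mu(\sigma+b^-))$, which is \eqref{S2}. The remaining cases follow by symmetry.
\end{proof}

Throughout this section, $\mu\ge1$ is fixed and $g_1,\dots,g_r$ are odd functions on $\R$ with the following properties.
\begin{itemize}
\item[(H1)] For $i<r$, $g_i$ is an increasing homeomorphism of $\R$, and $g_i(s)/s^{\alpha_i}$ is nonincreasing on $(0,\infty)$ for some $\alpha_i>0$. The function $g_r$ is positive, continuous and nondecreasing on $(0,\infty)$.
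\item[(H2)] For $i<r$ and $s>0$, one has $s\,g_{i+1}(g_i(s))\ge64\,\mu^4\alpha_i\,g_i(s)^2$.
\end{itemize}

\begin{defn}
A \emph{nested law of class $\mu$} is a feedback $\omega(t,z)=v_r$, where
\begin{equation}\label{nested}
v_0=0,\qquad \sigma_i\in\Sigma_\mu(z_i,-v_{i-1}),\qquad v_i=-g_i(\sigma_i),\quad i=1,\dots,r,
\end{equation}
and the $\sigma_i=\sigma_i(t,z)$ are arbitrary Borel selections.
\end{defn}

We now construct a Lyapunov function common to all these laws. Set
\[
G_i(s)=\frac1{2\mu}\,g_i\Big(\frac{s}{4\mu}\Big),\qquad \Gamma_i(s)=4\mu\,g_i(2\mu s),\qquad
N(z)=\max_{1\le i\le r}G_{r-1}\circ\dots\circ G_i(|z_i|).
\]
An empty composition is the identity. Note that $G_i\le\Gamma_i$ on $[0,\infty)$, and that $N$ is continuous and positive definite.

\begin{defn}
Let $1\le n\le r$. Given numbers $S_i,D_i\ge0$, $1\le i\le n$, put $R_i=S_i+D_i$, $H_1=0$ and $H_i=G_{i-1}(S_{i-1})$ for $i\ge2$. These numbers form a \emph{frame of depth $n$} at $z\in\R^r$ if $R_1>0$, $D_n=0$ and
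\begin{align}
&H_i\le S_i,&&|z_i-S_i+2H_i|\le D_i,&&1\le i\le n,\label{F1}\\
&G_i(R_i)\le R_{i+1},&&\Gamma_i(D_i)\le R_{i+1},&&1\le i<n.\label{F2}
\end{align}
An index $i$ is \emph{tight} if $8D_i\le S_i$. We define $V(z)$ as the supremum of $R_1$ over all frames at $z$ and at $-z$, with $\sup\emptyset=0$.
\end{defn}

In the proof of Theorem \ref{th:main}, $S_i-2H_i$ will be a recorded value of $z_i$, and $D_i$ will bound the drift of $z_i$ from that value. In any frame, all $R_i$ are positive by \eqref{F2}, the index $n$ is tight, and a tight index satisfies $D_i\le R_i/9$. Since $|S_i-2H_i|\le S_i$, we have
\begin{equation}\label{box}
|z_i|\le R_i,\qquad 1\le i\le n.
\end{equation}
If $i\ge2$ and $i-1$ is not tight, then $S_{i-1}/(4\mu)\le2\mu D_{i-1}$. Hence $2H_i\le g_{i-1}(2\mu D_{i-1})\le R_i/4$ by \eqref{F2}. Together with \eqref{F1} and $H_1=0$, this gives
\begin{equation}\label{loose}
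z_i\ge\tfrac34R_i-2D_i\qquad\text{if $i=1$ or if $i-1$ is not tight.}
\end{equation}

\begin{lem}\label{lem:bounds}
For every $z\in\R^r$,
\begin{equation}\label{bounds}
\max_{1\le i\le r}\Gamma_1^{-1}\circ\dots\circ\Gamma_{i-1}^{-1}(|z_i|)\ \le\ V(z)\ \le\ \max_{1\le i\le r}G_1^{-1}\circ\dots\circ G_{i-1}^{-1}(2|z_i|).
\end{equation}
\end{lem}
\begin{proof}
All three terms are even in $z$. Let $i$ be the first tight index of a frame at $z$. By \eqref{loose}, $z_i\ge(\frac34-\frac29)R_i\ge R_i/2$. The upper bound then follows from the first inequality in \eqref{F2}.

For $z\ne0$, let $s$ be the left-hand side of \eqref{bounds}, and let $n$ be an index where it is attained. We may assume that $z_n>0$. Take $S_n=z_n$, $D_n=0$ and, for $i<n$, $S_i=0$ and $D_i=\Gamma_{i-1}\circ\dots\circ\Gamma_1(s)$. This is a frame at $z$ in which all $H_i$ vanish and $R_1=s$.
\end{proof}

The next lemma shows that a frame of full depth determines the sign of the control. It does not use (H2).

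\begin{lem}\label{lem:sign}
A point carrying a frame of depth $r$ has a neighborhood on which every nested law of class $\mu$ satisfies, at all times,
\begin{equation}\label{push}
\sigma_r\ge\frac{N(z)}{8\mu}>0\qquad\text{and}\qquad g_r(\sigma_r)\ge\frac32\,G_r(S_r).
\end{equation}
\end{lem}
\begin{proof}
Let $z$ be the point, and let $\sigma_1,\dots,\sigma_r$ be any numbers satisfying \eqref{nested} at $z$. We prove by induction on $i$ that
\begin{equation}\label{ind}
\sigma_i\ge-2\mu D_i,\qquad\text{and}\qquad \sigma_i\ge\frac{S_i}{4\mu}\quad\text{if $i$ is tight.}
\end{equation}
Write $b=-v_{i-1}$, and drop the index $i$ from $S_i,D_i,R_i,H_i$.

\textit{Case 1: $i=1$, or $i-1$ is tight.} Then $b\ge2\mu H$, by the induction hypothesis if $i>1$. Moreover $z_i\ge x:=S-D-2H$.

Suppose that $D<S$, as is the case when $i$ is tight. If $x\le0$, then $L(x,2\mu H)=2H+x=S-D$. If $x>0$, then $L(x,2\mu H)\ge\max(x,2H)/\mu\ge(S-D)/(2\mu)$. In both situations \eqref{S2} gives $\sigma_i\ge(S-D)/(2\mu)>0$, which implies \eqref{ind}.

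Suppose that $D\ge S$. Then $z_i\ge-R\ge-2D$ and $b\ge0$, so that \eqref{S1} gives $\sigma_i\ge-2\mu D$.

\textit{Case 2: $i>1$ and $i-1$ is not tight.} By the induction hypothesis and \eqref{F2},
\[
b\ge-g_{i-1}(2\mu D_{i-1})\ge-\frac{R}{4\mu},
\]
and \eqref{loose} applies. If $D<R/4$, then \eqref{S2} gives $\sigma_i\ge(R/2-2D)/\mu>0$. When $i$ is tight, $D\le R/9$, and this bound is at least $5R/(18\mu)\ge S/(4\mu)$. If $D\ge R/4$, then
\[
z_i^-+b^-\le\max(2D-R/2,\ R/4)\le2D,
\]
and \eqref{S1} gives $\sigma_i\ge-2\mu D$. This proves \eqref{ind}.

In particular $\sigma_r\ge S_r/(4\mu)$ at $z$. The set of $(z',\sigma_1,\dots,\sigma_r)$ satisfying \eqref{nested} is closed, and the $\sigma_i$ are bounded when $z'$ is bounded. Hence, for each $\delta>0$, all the possible values of $\sigma_r$ exceed $(1-\delta)S_r/(4\mu)$ on some neighborhood of $z$. Finally, $0<N(z)\le S_r$ by \eqref{bounds}, \eqref{box} and \eqref{F2}, and $g_r(S_r/(4\mu))\ge2G_r(S_r)$. Since $N$ is continuous and $g_r$ is continuous and nondecreasing on $(0,\infty)$, a small $\delta$ gives \eqref{push} near $z$.
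\end{proof}

The last lemma transports a frame along the time-reversed chain. It is the only place where (H2) is used.

\begin{lem}\label{lem:flow}
Let $y:[\tau_0,\tau_1]\to\R^r$ be absolutely continuous with $y_i'=-y_{i+1}$ for $i<r$, and let a frame of depth $n$ be given at $y(\tau_0)$. Continue it for $\tau\ge\tau_0$ by
\begin{equation}\label{cont}
S_n=y_n+2H_n,\quad D_n=0,\qquad S_i'=0,\quad D_i'=R_{i+1}\quad(i<n).
\end{equation}
Assume that $R_n>0$, and that $R_n'\ge G_n(R_n)$ almost everywhere. Then these numbers form a frame at $y(\tau)$ for every $\tau\in[\tau_0,\tau_1]$, and $R_1'\ge G_1(R_1)$ almost everywhere.
\end{lem}
\begin{proof}
By \eqref{F1}, the rule \eqref{cont} agrees with the given frame at $\tau_0$. The numbers $H_1,\dots,H_n$ are constant, and all $S_i,D_i$ are nondecreasing. Thus \eqref{F1} persists for $i=n$. If it persists for $i+1$, then $|y_i'|=|y_{i+1}|\le R_{i+1}=D_i'$, so it persists for $i$.

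We prove \eqref{F2} by downward induction. Let $i<n$, put $P=R_{i+1}$, and assume that $P'\ge G_{i+1}(P)$ almost everywhere. Let $w=\Gamma_i^{-1}(P)$, so that $g_i(2\mu w)=P/(4\mu)$. Applying (H2) at $s=2\mu w$, we get
\begin{equation}\label{logP}
(\log P)'\ge\frac{g_{i+1}(P/(4\mu))}{2\mu P}\ge\frac{1}{2\mu P}\cdot\frac{64\mu^4\alpha_i}{2\mu w}\cdot\frac{P^2}{16\mu^2}=\frac{\alpha_iP}{w}.
\end{equation}
Let $(F,X)$ be either $(G_i,R_i)$ or $(\Gamma_i,D_i)$. In both cases $X'=P$ and $F\le\Gamma_i$. By (H1),
\[
0\le\log F(s_2)-\log F(s_1)\le\alpha_i(\log s_2-\log s_1)\qquad\text{for }0<s_1\le s_2.
\]
On an interval where $F(X)>P$, we have $X>w$. There, $\log F(X)$ is locally absolutely continuous and, by \eqref{logP},
\[
(\log F(X))'\le\frac{\alpha_iP}{X}\le(\log P)'\quad\text{almost everywhere.}
\]
The continuous function $F(X)/P$ is therefore nonincreasing wherever it exceeds $1$. It is at most $1$ at $\tau_0$, so it remains at most $1$. This proves \eqref{F2} for the index $i$. It also gives $R_i'=P\ge G_i(R_i)$, which continues the induction.
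\end{proof}

\subsection{Stabilization of a pure integrator chain}

\begin{theo}\label{th:main}
Assume (H1) and (H2). Then every nested law of class $\mu$ stabilizes the pure chain. Every solution satisfies
\begin{equation}\label{decay}
\int_{V(z(t_1))}^{V(z(t_0))}\frac{ds}{G_1(s)}\ge t_1-t_0\qquad\text{whenever }t_0<t_1\text{ and }z(t_1)\ne0.
\end{equation}
If $1/g_1$ is integrable near $0$, the convergence occurs in finite time, and the settling time from $z_0$ is at most
\begin{equation}\label{time}
8\mu^2\int_0^{V(z_0)/(4\mu)}\frac{ds}{g_1(s)}.
\end{equation}
\end{theo}
\begin{proof}
Put $T=t_1-t_0$ and $y(\tau)=z(t_1-\tau)$ for $\tau\in[0,T]$. Take any frame at $y(0)$ or at $-y(0)$. Since $-\omega(t,-z)$ is again a nested law of class $\mu$, we may assume that it is a frame at $y(0)$. We continue it up to $\tau=T$ in at most $r$ stages. A stage starts at some time $\tau_0$ from a frame of some depth $n$, and follows \eqref{cont}.

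\textit{Stage of depth $n<r$.} Let $\tau_1$ be the first time in $[\tau_0,T]$ at which $y_{n+1}\ge-G_n(R_n)$, or $\tau_1=T$ if there is none. On $[\tau_0,\tau_1)$ we have $R_n'=-y_{n+1}>G_n(R_n)$. Thus $R_n$ stays positive, and Lemma \ref{lem:flow} applies on $[\tau_0,\tau_1]$. If $\tau_1<T$, we append to the frame at $y(\tau_1)$ the numbers
\[
H_{n+1}=G_n(S_n),\qquad S_{n+1}=y_{n+1}(\tau_1)+2H_{n+1},\qquad D_{n+1}=0.
\]
Since $S_{n+1}\ge H_{n+1}=G_n(R_n)$ and $D_n=0$, the result is a frame of depth $n+1$, with the same $R_1$. The next stage starts from it.

\textit{Stage of depth $r$.} Let $\tau_1$ be the supremum of the times $\tau\le T$ such that, on $[\tau_0,\tau]$, $R_r$ is positive and $R_r'\ge G_r(R_r)$ almost everywhere. As $R_r$ is nondecreasing there, both properties hold on $[\tau_0,\tau_1]$, and Lemma \ref{lem:flow} gives a frame of depth $r$ at $y(\tau_1)$. By Lemma \ref{lem:sign}, the closed-loop vector field satisfies
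\begin{equation}\label{key}
\dot z_r\le-\tfrac32\,G_r(R_r(\tau_1))
\end{equation}
on a whole neighborhood of $y(\tau_1)$. So does its Filippov regularization. By continuity of $R_r$ and $G_r$, it follows that $R_r'\ge G_r(R_r)$ almost everywhere near $\tau_1$. Hence $\tau_1=T$.

We have obtained an absolutely continuous function $R_1$ on $[0,T]$ with $R_1'\ge G_1(R_1)$ and $R_1(T)\le V(z(t_0))$. Therefore $\int_{R_1(0)}^{V(z(t_0))}ds/G_1(s)\ge T$. Taking the supremum over the initial frames yields \eqref{decay}.

By \eqref{decay}, $V(z(t))$ is bounded above by the solution of $\dot w=-G_1(w)$ with $w(t_0)=V(z(t_0))$, stopped at zero. With Lemma \ref{lem:bounds}, this gives forward completeness, uniform global asymptotic stability and \eqref{time}.
\end{proof}

We can now state the improvement of \cite[Theorem 3]{LHC}. Below, $D^+V$ is the upper right derivative of $V$ along a solution.

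\begin{theo}\label{th:hom}
Let $r\ge2$, $\kappa\ge-1/r$ and $\beta_1,\dots,\beta_r>0$. Put $\beta=\min(1,\beta_2,\dots,\beta_r)$ and $\mu=2^{1/\beta-1}$. If $l_1>0$ and
\begin{equation}\label{crit}
l_{i+1}\ge64\,\mu^4\,\frac{p_{i+1}}{p_i}\;l_i^{p_i/p_{i+1}},\qquad i=1,\dots,r-1,
\end{equation}
then the controller \eqref{hom} stabilizes the pure chain, in finite time when $\kappa<0$. The function $V$ is homogeneous of degree one for the weights $p_i$ and, outside the origin,
\[
D^+V\le-\frac{l_1}{2\mu}\Big(\frac V{4\mu}\Big)^{1+\kappa}.
\]
In particular, if $\kappa\in[-1/r,0]$ and $\beta_2,\dots,\beta_r\ge1$, the conditions $q_i\ge64$ are sufficient, and they give $D^+V\le-\frac{l_1}{8}V^{1+\kappa}$. The gains
\begin{equation}\label{gains}
l_i=8^{(i-1)(2r-i)/(r-i+1)},\qquad i=1,\dots,r,
\end{equation}
satisfy these conditions for all $\kappa\in[-1/r,0]$ simultaneously.
\end{theo}
\begin{proof}
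Take $g_i(s)=l_i\pw{s}{\alpha_i}$ with $\alpha_i=p_{i+1}/p_i$. Then (H1) holds and, by \eqref{qi}, (H2) is \eqref{crit}. The controller \eqref{hom} is a nested law of class $\mu$: one has $\sigma_1=z_1$, and Lemma \ref{lem:sum} applies for $i\ge2$ with $f(s)=\pw{s}{\beta_i}$. Multiplying $z_i$, $S_i$ and $D_i$ by $\epsilon^{p_i}$ maps frames to frames, so $V$ is homogeneous. Stability and the decay estimates now follow from Theorem \ref{th:main}.

The gains \eqref{gains} satisfy $l_i\ge1$ and $l_{i+1}=64\,l_i^{(r-i+1)/(r-i)}$. For $\kappa\in[-1/r,0]$ we have $1\le p_i/p_{i+1}\le(r-i+1)/(r-i)$, whence $q_i\ge64$.
\end{proof}

\begin{rem}
For $\kappa\in[-1/r,0]$, both Hong's controller and that of \cite{LHC} have $\beta_i\ge1$ for $i\ge2$. They thus share the gains \eqref{gains} and, for each $\kappa$, the function $V$. Unlike the Lyapunov functions of those papers, $V$ is not claimed to be differentiable, or even continuous. Only \eqref{bounds} and \eqref{decay} are needed, and the upper bound in \eqref{bounds} makes \eqref{time} explicit.
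\end{rem}

\subsection{Stabilization of a perturbed integrator chain}
Given a nested law $\omega=-g_r(\sigma_r)$, consider the two controllers
\begin{align}
u&=\frac1{\gamma_m}\big(\omega+\bar\varphi\sign\omega\big),\label{relay}\\
u&=-\frac{|\omega|+\bar\varphi}{\gamma_m}\,\sat\Big(\frac{8\mu\,\sigma_r}{N(z)}\Big)\quad\text{for }z\ne0,\qquad u=0\quad\text{for }z=0.\label{qc}
\end{align}
The first is the compensation used in \cite[Theorem 4]{LHC}. The second is designed to be quasi-continuous in the sense of \cite{LevantQC}, that is, continuous outside the origin.

\begin{theo}\label{th:pert}
Assume (H1) and (H2), and let $\omega$ be a nested law of class $\mu$. Then each of \eqref{relay} and \eqref{qc} stabilizes System \eqref{sys}, and all the estimates of Theorem \ref{th:main} remain valid. If $\sigma_r$ is a continuous function of $z$ alone, then \eqref{qc} is continuous on $\R^r\setminus\{0\}$.
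\end{theo}
\begin{proof}
The family of closed loops under consideration is invariant under $z\mapsto-z$. Apart from this symmetry, the proof of Theorem \ref{th:main} uses the last equation of the chain only through \eqref{key}. On the neighborhood provided by Lemma \ref{lem:sign}, both controllers equal $-(g_r(\sigma_r)+\bar\varphi)/\gamma_m<0$. There,
\[
\varphi+\gamma u\le\bar\varphi+\gamma_mu=-g_r(\sigma_r)\le-\tfrac32G_r(S_r),
\]
which is \eqref{key}. The continuity of \eqref{qc} is clear where $\sigma_r\ne0$. At a point $z\neq0$ where $\sigma_r=0$, the saturation tends to zero and the other factor is locally bounded.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion of Special Cases}
The idea of obtaining boundedness or fixed-time convergence by changing the degree is taken from \cite{LHC}; see also \cite{APA}. Since (H2) is checked one amplitude at a time, no switching surface is needed here.

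\subsection{Controller with a variable homogeneity degree}
Let $\bar\kappa\ge0$, and let $\nu:(0,\infty)\to(0,\infty)$ be locally Lipschitz with
\begin{equation}\label{nu}
-\frac1r\le\kappa(s):=\frac{s\,\nu'(s)}{\nu(s)}\le\bar\kappa\quad\text{almost everywhere.}
\end{equation}
The number $\kappa(s)$ is the degree at scale $s$. It may be any measurable function with values in $[-1/r,\bar\kappa]$, and a constant degree corresponds to $\nu(s)=s^\kappa$. Given $A_1,\dots,A_{r+1}>0$, put $\phi_i(s)=A_i\,s\,\nu(|s|)^{i-1}$, with $\phi_i(0)=0$. For $i\le r$ and almost every $s>0$,
\[
\frac1r\le\frac{s\,\phi_i'(s)}{\phi_i(s)}=1+(i-1)\kappa(s)\le\bar p:=1+(r-1)\bar\kappa,
\]
so $\phi_i$ is an odd increasing homeomorphism of $\R$. For $c>0$, define
\begin{equation}\label{var}
\omega(z)=-\phi_{r+1}(\xi_r),\qquad\text{where}\quad \pw{\xi_i}{c}=\sum_{j=1}^i\pw{\phi_j^{-1}(z_j)}{c}.
\end{equation}

\begin{theo}\label{th:var}
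Let $\beta=\min(1,c/\bar p)$ and $\mu=2^{1/\beta-1}$, and assume that
\begin{equation}\label{newton}
A_iA_{i+2}\ge64\,\mu^4(1+\bar\kappa)\,A_{i+1}^2,\qquad i=1,\dots,r-1.
\end{equation}
Then, for every $\nu$ satisfying \eqref{nu}, the feedback \eqref{var} is a nested law of class $\mu$, with $g_i=\phi_{i+1}\circ\phi_i^{-1}$ and $\sigma_i=\phi_i(\xi_i)$. The associated controllers \eqref{relay} and \eqref{qc} stabilize System \eqref{sys}, and \eqref{qc} is continuous outside the origin. The convergence occurs in finite time if $1/(s\nu(s))$ is integrable near $0$. All settling times are at most
\begin{equation}\label{Tvar}
8\mu^2\,\frac{A_1}{A_2}\int_0^\infty\frac{ds}{s\,\nu(s)}
\end{equation}
whenever this integral is finite.
\end{theo}
\begin{proof}
Put $f_i=\pw{\phi_i^{-1}}{c}$ and $v_i=-g_i(\sigma_i)=-\phi_{i+1}(\xi_i)$. Then $f_i(\sigma_i)=f_i(z_i)+f_i(-v_{i-1})$. Since $\phi_i(s)/s^{\bar p}$ is nonincreasing, $f_i(s)/s^\beta$ is nondecreasing, and Lemma \ref{lem:sum} gives \eqref{nested}.

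For $i<r$ and $\kappa\in[-1/r,\bar\kappa]$, one has $1+i\kappa\le(1+\bar\kappa)(1+(i-1)\kappa)$. Hence $\phi_{i+1}/\phi_i^{1+\bar\kappa}$ is nonincreasing on $(0,\infty)$. Moreover $\phi_{r+1}$ is nondecreasing, because $1+r\kappa(s)\ge0$. Thus (H1) holds with $\alpha_i=1+\bar\kappa$. At $s=\phi_i(x)$, $x>0$, we have
\[
\frac{s\,g_{i+1}(g_i(s))}{g_i(s)^2}=\frac{\phi_i(x)\phi_{i+2}(x)}{\phi_{i+1}(x)^2}=\frac{A_iA_{i+2}}{A_{i+1}^2},
\]
so (H2) is \eqref{newton}. Theorem \ref{th:pert} applies, and the substitution $s=A_1x$ in \eqref{time} gives the statements on the settling time.
\end{proof}

When $c\ge\bar p$, we have $\mu=1$, and \eqref{newton} holds with equality for
\begin{equation}\label{Ai}
A_i=\lambda^{i-1}\big(64(1+\bar\kappa)\big)^{(i-1)(i-2)/2},\qquad \lambda>0\text{ arbitrary.}
\end{equation}

\begin{rem}
Take $\nu(s)=s^{-1/r}$, $\bar\kappa=0$ and $c=1$. Then, for every $r\ge2$ and $\lambda>0$, the relay
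\[
u=-\frac{\bar\varphi+\lambda^r8^{r(r-1)}}{\gamma_m}\,\sign\sum_{i=1}^r\pw{\frac{z_i}{\lambda^{i-1}8^{(i-1)(i-2)}}}{r/(r-i+1)}
\]
stabilizes \eqref{sys} in finite time. This is a controller of the type studied in \cite{DLL}, with explicit coefficients. Take instead $\nu(s)=s^\kappa$ with $\kappa\in(-1/r,0)$, $\bar\kappa=0$ and $c=p_{r+1}$. Then \eqref{var} becomes the controller $\omega=-A_{r+1}\sum_i\pw{z_i/A_i}{p_{r+1}/p_i}$ of \cite{BB}. It stabilizes the pure chain in finite time as soon as $A_iA_{i+2}\ge4\cdot16^{1/p_{r+1}}A_{i+1}^2$ for all $i<r$.
\end{rem}

\subsection{Bounded controller with minimum amplitude at $z=0$}
A feedback whose modulus stays below some $M<\bar\varphi/\gamma_m$ near the origin is defeated by $\varphi=\bar\varphi$, $\gamma=\gamma_m$. Thus $\bar\varphi/\gamma_m$ is the least possible amplitude at the origin (cf. \cite{LHC}).

\begin{cor}
Let $\varepsilon>0$, $k\in(-1/r,0)$ and $c\ge1$. Take $\nu(s)=\min(s^k,s^{-1/r})$, and the coefficients \eqref{Ai} with $\bar\kappa=0$ and $\lambda=8^{1-r}\varepsilon^{1/r}$. Then the controller \eqref{qc} stabilizes \eqref{sys} in finite time, is continuous outside the origin, and satisfies
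\[
\sup_{z}|u(z)|\le\frac{\bar\varphi+\varepsilon}{\gamma_m},\qquad\limsup_{z\to0}|u(z)|\le\frac{\bar\varphi}{\gamma_m}.
\]
\end{cor}
\begin{proof}
Here $\nu(s)=s^k$ for $s\le1$, and $|\phi_{r+1}(s)|=\varepsilon\min(|s|^{1+rk},1)$. The result follows from Theorem \ref{th:var}.
\end{proof}

\subsection{Fixed-time controller}

\begin{cor}
Let $T>0$, $k_1>0$, $k_2\in(-1/r,0)$ and $c\ge1+(r-1)k_1$. Take $\nu(s)=\max(s^{k_1},s^{k_2})$, and the coefficients \eqref{Ai} with
\[
\bar\kappa=k_1,\qquad\lambda=\frac8T\Big(\frac1{k_1}+\frac1{|k_2|}\Big).
\]
Then the controller \eqref{qc} stabilizes \eqref{sys}, and every solution reaches the origin within time $T$. The controller is continuous outside the origin, and $\limsup_{z\to0}|u(z)|\le\bar\varphi/\gamma_m$.
\end{cor}
\begin{proof}
The integral in \eqref{Tvar} equals $1/k_1+1/|k_2|$, and $A_2/A_1=\lambda$. Moreover $\phi_{r+1}(s)\to0$ as $s\to0$, since $1+rk_2>0$.
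\end{proof}

In both corollaries the $\phi_i$ and their inverses are piecewise power functions. The feedback is therefore in closed form, and no parameter is left to be tuned.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Converse Results}
Fix $\kappa\in[-1/r,0]$ and $g_i(s)=l_i\pw{s}{p_{i+1}/p_i}$. A recursive design stabilizes each partial chain before adding an integrator. Accordingly, call the gains \emph{$\mu$-robust} if the following holds for each $n\in\{2,\dots,r\}$: for every nested law $v_n$ of class $\mu$ built from $g_1,\dots,g_n$, and every bounded measurable $\gamma\ge1$, all solutions of
\begin{equation}\label{partial}
\dot z_i=z_{i+1}\quad(i<n),\qquad\dot z_n=\gamma(t)v_n
\end{equation}
tend to zero. The next theorem shows that, for large $\mu$, this property is governed by the smallest of the ratios \eqref{qi}, uniformly in $r$ and $\kappa$.

\begin{theo}\label{th:conv}
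Let $r\ge2$, $\kappa\in[-1/r,0]$ and $\mu\ge180$. Then
\[
\min_iq_i\ge64\mu^4\quad\Longrightarrow\quad\text{the gains are $\mu$-robust}\quad\Longrightarrow\quad\min_iq_i>\frac{\mu}{180}.
\]
\end{theo}
\begin{proof}
The first implication is Theorem \ref{th:pert} with $\bar\varphi=0$ and $\gamma_m=1$, applied at each order $n$. For the second, suppose that $q_{n-1}\le\mu/180$, and take $n$ minimal. Then $q_i>1$ for $i\le n-2$. We construct a nonzero periodic solution of \eqref{partial}, with $\sigma_i=m_i(t)(z_i-v_{i-1})$ and $m_i(t)\in[1/\mu,\mu]$.

Put $M=\mu/18$ and $\alpha=p_n/p_{n-1}\in[1/2,1]$. By \eqref{units}, we may assume that $g_{n-1}(Ms)=\pw{s}{\alpha}$. Then \eqref{qi} at $s=M$ gives $g_n(1)=q_{n-1}/M\le1/10$. The exponent of $g_n$ is at most one, so $g_n(5)\le1/2$.

\textit{Step 1: the orbit.} Write $(x,y)=(z_{n-1},z_n)$ and $\tau=20/3$. Start from $(-1,2)$ and let $\dot y=-1/2$ on $[0,6]$. On this arc $x=3-y^2$, and it ends at $(2,-1)$. Then let $\dot y=-3/2$ on $[6,\tau]$, which leads to $(1,-2)$. Extend the curve by $(x,y)(t+\tau)=-(x,y)(t)$. For $i=n-2,\dots,1$, set $z_i(t)=-\frac12\int_t^{t+\tau}z_{i+1}$. Then $\dot z_i=z_{i+1}$ and $z_i(t+\tau)=-z_i(t)$. With $Z_i=3(10/3)^{n-1-i}$ for $1\le i\le n$, we have $|z_i|\le Z_i$ for $i\le n-1$.

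\textit{Step 2: the lower levels.} We show by downward induction that
\begin{equation}\label{low}
g_i(2Z_i/\mu)\le Z_{i+1}/6,\qquad 1\le i\le n-2.
\end{equation}
First, $g_{i+1}(Z_{i+1}/6)\le\mu Z_{i+2}/72$. For $i=n-2$, this holds because $g_{n-1}(1/2)\le1$ and $Z_n=9/10$. For smaller $i$, it follows from \eqref{low} at $i+1$, because $g_{i+1}(s)/s$ is nonincreasing. Now suppose that $w=g_i(2Z_i/\mu)$ exceeds $Z_{i+1}/6$. Since $g_{i+1}(s)/s^2$ is decreasing,
\[
q_i=\frac{2Z_i}{\mu}\,\frac{g_{i+1}(w)}{w^2}\le\frac{2Z_i}\mu\cdot\frac{36}{Z_{i+1}^2}\cdot\frac{\mu Z_{i+2}}{72}=1,
\]
a contradiction. Take $m_i=1/\mu$ for $i\le n-2$. By \eqref{low} and upward induction, $|v_i|\le Z_{i+1}/6$ along the orbit for $0\le i\le n-2$. Thus $e:=x-v_{n-2}$ satisfies $|e-x|\le1/2$.

\textit{Step 3: the last two levels.} Take $m_n=1$, and let $t\in[0,\tau)$. Where $x\ge1$, we have $e\in[1/2,7/2]$, and we take $m_{n-1}=3^{1/\alpha}M/e\in[1,\mu]$. Then $\sigma_n=y+3\in[1,5]$. Where $x<1$, we have $\sqrt2<y\le2$ and $5/2-y^2\le e\le3/2$, and we take $m_{n-1}=M$. Then $\sigma_n=y+\pw{e}{\alpha}$, so that
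\[
\tfrac25\le y-\max\big(1,\,y^2-\tfrac52\big)\le\sigma_n\le\tfrac72.
\]
In both cases $g_n(2/5)\le g_n(\sigma_n)\le1/2$. Hence $\gamma:=-\dot y/g_n(\sigma_n)$ is bounded and at least $1$. Extend $m_{n-1}$ and $\gamma$ with period $\tau$. Since the $g_i$ are odd, the orbit solves \eqref{partial} for all time, and the gains are not $\mu$-robust.
\end{proof}

Even when no robustness is required, a recursive design cannot avoid exponential growth of the gains at degree zero. The next statement applies in particular to any gains produced by the induction of \cite[Theorem 3]{LHC} with $c=1$, since these serve at $\kappa=0$.

\begin{prop}
Let $r\ge4$, $\kappa=0$ and $\beta_i=1$ for all $i$. If $v_n$ in \eqref{hom} stabilizes the pure chain of length $n$ for every $n\le r$, then $l_{r-1}l_r>4^{(r-3)/3}\,l_1l_2$.
\end{prop}
\begin{proof}
The characteristic polynomial at order $n$ is $\sum_{k=0}^nc_ks^{n-k}$, with $c_0=1$ and $c_k=l_n\cdots l_{n-k+1}$. Put $c_k=0$ for $k>n$. By the Hurwitz criterion \cite[Ch. XV]{Gantmacher},
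\[
c_1c_2-c_3>0\quad(n\ge3),\qquad c_1c_2c_3-c_1^2c_4-c_3^2+c_1c_5>0\quad(n\ge4).
\]
Set $x_2=0$ and $x_n=l_{n-2}/l_n$ for $n\ge3$. These inequalities become
\[
x_n<1,\qquad(1-x_n)(1-x_{n-1})>x_nx_{n-1}(1-x_{n-2}).
\]
Let $X=\prod_{n=3}^rx_n=l_1l_2/(l_{r-1}l_r)$. Multiplying the second inequality over $n=4,\dots,r$ and cancelling the common factors gives $\prod_{n=4}^r(1-x_n)>X^2$. Therefore $X^3<\prod_{n=4}^rx_n(1-x_n)\le4^{-(r-3)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
One inequality between neighboring levels, with a constant independent of the order, is enough for a nested controller to stabilize a perturbed integrator chain. It provides explicit gains and settling times for homogeneous controllers, and for bounded and fixed-time controllers of variable degree. Two questions remain open: the best constant in place of $64$, and the exact dependence of the threshold on $\mu$, which Theorem \ref{th:conv} places between $\mu/180$ and $64\mu^4$ for $\mu\ge180$ and nonpositive degrees.

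\begin{thebibliography}{99}

\bibitem{Levant2001}
A.~Levant, ``Universal single-input--single-output (SISO) sliding-mode controllers with finite-time convergence,'' \emph{IEEE Transactions on Automatic Control}, vol.~46, no.~9, pp. 1447--1451, 2001.

\bibitem{Hong}
Y.~Hong, ``Finite-time stabilization and stabilizability of a class of controllable systems,'' \emph{Systems and Control Letters}, vol.~46, no.~4, pp. 231--236, 2002.

\bibitem{BB}
S.~Bhat and D.~Bernstein, ``Geometric homogeneity with applications to finite-time stability,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~17, pp. 101--127, 2005.

\bibitem{LHC}
S.~Laghrouche, M.~Harmouche, and Y.~Chitour, ``Stabilization of perturbed integrator chains using Lyapunov-based homogeneous controllers,'' arXiv:1303.5330, 2013.

\bibitem{DLL}
S.~Ding, A.~Levant, and S.~Li, ``Simple homogeneous sliding-mode controller,'' \emph{Automatica}, vol.~67, pp. 22--32, 2016.

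\bibitem{CZM17}
E.~Cruz-Zavala and J.~A. Moreno, ``Homogeneous high order sliding mode design: A Lyapunov approach,'' \emph{Automatica}, vol.~80, pp. 232--238, 2017.

\bibitem{APA}
V.~Andrieu, L.~Praly, and A.~Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM Journal on Control and Optimization}, vol.~47, no.~4, pp. 1814--1850, 2008.

\bibitem{CZM21}
E.~Cruz-Zavala and J.~A. Moreno, ``High-order sliding-mode control design homogeneous in the bi-limit,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~31, 2021.

\bibitem{CUB}
Y.~Chitour, R.~Ushirobira, and H.~Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM Journal on Control and Optimization}, vol.~58, 2020; arXiv:1908.06782.

\bibitem{PEP}
A.~Polyakov, D.~Efimov, and W.~Perruquetti, ``Finite-time and fixed-time stabilization: Implicit Lyapunov function approach,'' \emph{Automatica}, vol.~51, pp. 332--340, 2015.

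\bibitem{WCM}
W.~Weng, Y.~Chitour, and P.~Mason, ``Finite-time stabilization of linear systems via optimal control,'' arXiv:2607.22191, 2026.

\bibitem{ZMH}
M.~Zapf, J.~A. Moreno, and M.~Horn, ``Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms,'' arXiv:2612.02656, 2026.

\bibitem{LS}
A.~V. Lipatov and N.~I. Sokolov, ``Some sufficient conditions for stability and instability of continuous linear stationary systems,'' \emph{Automation and Remote Control}, vol.~39, pp. 1285--1291, 1979.

\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\bibitem{LevantQC}
A.~Levant, ``Quasi-continuous high-order sliding-mode controllers,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~11, pp. 1812--1816, 2005.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea, 1959.

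\end{thebibliography}
\end{document}
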